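\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Slow Convergence of Random Search in Continuous Noisy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of a noisy optimization algorithm is read from its regret, and the verdict depends on which regret is used. Random Search on the noisy sphere is the basic example. Its best search point approaches the optimum at a polynomial rate. Yet, by a theorem of Astete-Morales, Cauwet and Teytaud, the expected Simple Regret of the point it recommends has no polynomial rate.

We prove this theorem in a few lines, with no auxiliary lemma. The proof considers only the event that one noise value is low enough to decide the recommendation, wherever the search points lie. It gives an explicit lower bound for every budget $n\geq 2$. It also applies to adaptive algorithms that keep exploring and recommend their best observation.
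\end{abstract}

\section{Introduction}

An optimization algorithm evaluates \emph{search points} and returns a \emph{recommendation}. When the evaluations are noisy, it may visit an excellent point and fail to recognize it. The \emph{Simple Regret} measures the quality of the recommendation, while the \emph{Approximate Simple Regret} measures the quality of the best point visited. Astete-Morales, Cauwet and Teytaud \cite{act} showed that the two can have very different convergence rates. Our subject is their main result on the Simple Regret, Theorem~1 of \cite{act}: there is no $\beta>0$ for which Random Search on the noisy sphere has expected Simple Regret $O(n^{-\beta})$ after $n$ evaluations.

The proof in \cite{act} divides the points near the optimum between a ball and a surrounding shell. It estimates the size of each group, bounds the Gaussian quantiles from both sides, and compares the best observations of the two groups. A second route comes from the recent work of Gui, Shao, Li, Guo and Wang \cite[Appendix~A]{gui} on best-of-$N$ selection. They show that the conditional mean of the true value given the observation is monotone, estimate it by Laplace's method, and locate the extreme observation. This yields the exact asymptotics: for the sphere in dimension $d$, their formula reads $d/(2\sqrt{2\log n})$. For the older literature on Random Search with noise, including the role of the tails of the noise, see Devroye and Krzy\.zak \cite{dk}.

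Both routes study how the positions of the points and the noise values compete in the selection. We show that the theorem can be proved without studying this competition. With probability $n^{-o(1)}$, the noise alone decides the winner, and the recommendation is then a uniform point of the domain.

The ideas behind this argument have precedents. That a lucky evaluation makes an inferior point win is already the intuition in \cite{act}. Summing over disjoint events on which exactly one variable is extreme is the classical ``single big jump'' lower bound \cite{fkz}. For heavy-tailed noise, an extreme observation is known to be uninformative \cite{kwa,gui}; we use the fact that, even for Gaussian noise, this happens often enough. The bounded range of the scores is also used to control Gaussian selection probabilities in differential privacy \cite{lpb}. Our proofs use no result from these works.

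\section{Framework and Regrets}

This section fixes the problem and the performance measures, following \cite{act}.

\subsection{The noisy sphere}

Let $d\geq1$, $D=[0,1]^d$ and $x^*\in D$. The objective function is $F(x)=\|x-x^*\|^2$. The evaluation of the $i^{th}$ search point $x_i\in D$ returns
\[
y_i=F(x_i)+w_i,
\]
where $w_1,w_2,\dots$ are independent standard Gaussian variables. Their density is denoted by $\varphi(u)=e^{-u^2/2}/\sqrt{2\pi}$.

We keep $x^*$ fixed. Our bounds do not depend on it, so by averaging they also hold when $x^*$ is drawn uniformly in $D$ before the run, as in \cite{act}.

\subsection{Simple Regret and its approximation}

Let $\tilde x_n$ be the recommendation after $n$ evaluations. Since $F(x^*)=0$, the Simple Regret and the Approximate Simple Regret are
\[
SR_n=F(\tilde x_n),\qquad ASR_n=\min_{i\leq n}F(x_i).
\]
We compare them through their \emph{slopes} in expectation,
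\[
s(SR)=\limsup_{n\to\infty}\frac{\log \E(SR_n)}{\log n},
\]
and likewise for $ASR$. A polynomial rate means a negative slope.

\section{Random Search}

Random Search (RS) samples the domain blindly and keeps the point that looked best.

\medskip\noindent
{\bf Framework for RS:} the points $x_1,x_2,\dots$ are uniform in $D$, independent of each other and of the noise. The recommendation is $\tilde x_n=x_i$, where $i\leq n$ minimizes $y_i$. Ties have probability zero.

\medskip
The cube has diameter $\sqrt d$, and each coordinate of $x_i$ has variance $1/12$. Hence
\begin{equation}\label{eq:F}
0\leq F(x_i)\leq d,\qquad \E\big(F(x_i)\big)\geq \frac d{12}.
\end{equation}
Property~\ref{prop:asr} is classical and is recalled only for contrast. Theorem~\ref{thm:sr} does not depend on it.

\subsection{Approximate Simple Regret: $s(ASR)\leq-2/d$}

\begin{property}\label{prop:asr}
RS satisfies $\E(ASR_n)=O(n^{-2/d})$.
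\end{property}

\begin{proof}
For $0<\rho\leq1$, the cube $x^*+\rho(D-x^*)$ lies in $D$, has volume $\rho^d$, and $F\leq d\rho^2$ on it. So $\PP(ASR_n>d\rho^2)\leq e^{-n\rho^d}$, and
$\E(ASR_n)\leq 2d\int_0^\infty\rho\,e^{-n\rho^d}\,\mathrm d\rho=O(n^{-2/d})$.
\end{proof}

\subsection{Simple Regret: $s(SR)=0$}

The last assertion below is Theorem~1 of \cite{act}.

\begin{theorem}\label{thm:sr}
For every $d\geq1$, $x^*\in D$ and $n\geq2$, RS satisfies
\[
\E(SR_n)\geq \frac{d}{24}\,\varphi(d+1)\,e^{-(d+1)\sqrt{2\log n}}.
\]
Consequently, whatever $\beta>0$, we have $n^\beta\,\E(SR_n)\to\infty$, and $\E(SR_n)$ is not $O(n^{-\beta})$.
\end{theorem}

\begin{proof}
Let $t=\sqrt{2\log n}>1$. For $1\leq i\leq n$, define
\[
A_i=\{\,w_i\leq -t-d,\ \text{ and }\ w_j>-t\ \text{ for all } j\leq n,\ j\neq i\,\}.
\]
These events are disjoint and independent of the search points. On $A_i$, Eq.~\eqref{eq:F} gives $y_i\leq-t<y_j$ for all $j\neq i$, so $\tilde x_n=x_i$. Therefore
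\begin{equation}\label{eq:sum}
\E(SR_n)\geq\sum_{i=1}^n\E\big(F(x_i)\one_{A_i}\big)\geq\frac d{12}\,n\,\PP(A_1).
\end{equation}
Since $e^{-t^2/2}=1/n$,
\begin{align*}
\PP(w_j\leq-t)&\leq\int_t^\infty u\,\varphi(u)\,\mathrm du=\varphi(t)\leq\frac1{2n},\\
\PP(w_1\leq-t-d)&\geq\int_{t+d}^{t+d+1}\varphi(u)\,\mathrm du\geq\varphi(t+d+1)=\frac{\varphi(d+1)}{n}\,e^{-(d+1)t}.
\end{align*}
By the first line, $w_2,\dots,w_n$ all exceed $-t$ with probability at least $1/2$. They are independent of $w_1$, so the second line gives
\begin{equation}\label{eq:prob}
n\,\PP(A_1)\geq\tfrac12\,\varphi(d+1)\,e^{-(d+1)t}.
\end{equation}
Eqs.~\eqref{eq:sum} and \eqref{eq:prob} prove the bound. The consequence follows from $t=o(\log n)$.
\end{proof}

Since also $SR_n\leq d$, the slope $s(SR)$ is exactly $0$.

\begin{remark}
The events $A_i$ do not describe a typical run. The theorem can afford to lose a factor $n^{-o(1)}$, and this loss allows us to work with events that depend on the noise alone.
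\end{remark}

\section{Adaptive Algorithms}

The arguments of \cite{act,gui} use independent and identically distributed search points. The proof above only needs them to stay away from the optimum on average.

Let $H_i=(x_j,w_j)_{j<i}$ be the history before the $i^{th}$ evaluation. We now allow any rule, possibly randomized, for choosing $x_i\in D$ from the past. The future noise $(w_j)_{j\geq i}$ remains independent of $(H_i,x_i)$, and the recommendation is still the point with the lowest observed value.

\begin{proposition}\label{prop:adaptive}
Assume that $\E\big(F(x_i)\mid H_i\big)\geq m_i$ a.s., for some constants $m_i\geq0$. Then, for $n\geq2$,
\[
\E(SR_n)\geq\frac{m_1+\dots+m_n}{2n}\,\varphi(d+1)\,e^{-(d+1)\sqrt{2\log n}}.
\]
\end{proposition}

\begin{proof}
Eq.~\eqref{eq:prob} and the first inequality of Eq.~\eqref{eq:sum} still hold. Write $A_i=B_i\cap C_i$, where $B_i$ collects the conditions on $w_1,\dots,w_{i-1}$ and $C_i$ those on $w_i,\dots,w_n$. The event $B_i$ is determined by $H_i$, and $C_i$ is independent of $(H_i,x_i)$. Hence
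\[
\E\big(F(x_i)\one_{A_i}\big)=\E\big(F(x_i)\one_{B_i}\big)\,\PP(C_i)\geq m_i\,\PP(B_i)\,\PP(C_i)=m_i\,\PP(A_1).
\]
Summing over $i$ gives the result.
\end{proof}

\begin{remark}
Consider a $(1+1)$ Evolution Strategy that never reevaluates its parent, projects its Gaussian offspring onto $D$, and keeps its step-size above some $\sigma_0>0$. Given the past, the first coordinate of an offspring takes each of the values $0$ and $1$ with probability at least $p=\PP(w_1\geq1/\sigma_0)$. One of these values is at distance at least $1/2$ from the first coordinate of $x^*$. So Proposition~\ref{prop:adaptive} applies with $m_1=0$ and $m_i=p/4$ for $i\geq2$, and $s(SR)=0$. This is a special case of the Simple Regret part of Conjecture~1 in \cite{act}, which predicts the rates of RS for Evolution Strategies that do nothing about the noise.
\end{remark}

\section{Conclusion}

The absence of a polynomial rate for Random Search follows from Eq.~\eqref{eq:F} and two one-line bounds on the Gaussian tail. Table~\ref{tab:proofs} compares the three routes to the theorem.

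\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{5.4cm}p{4.2cm}@{}}
\toprule
Proof & Ingredients & Result for $\E(SR_n)$\\
\midrule
\cite{act} & Two-sided quantile bounds, point counts in a ball and a shell, comparison of two minima & Not $O(n^{-\beta})$\\[2pt]
\cite{gui} & Conditional mean and its monotonicity, Laplace's method, location of the extreme observation & $\sim d/(2\sqrt{2\log n})$\\[2pt]
Here & One family of disjoint events, two elementary tail bounds & $\geq c_d\,e^{-(d+1)\sqrt{2\log n}}$ for all $n\geq2$ and all $x^*$\\
\bottomrule
\end{tabular}
\caption{\label{tab:proofs}Proofs that RS has no polynomial rate for the Simple Regret. The constant is $c_d=d\,\varphi(d+1)/24$.}
\end{table}

\noindent
{\bf Sharpness.} Our bound gives the exact slope and implies the full statement of \cite{act}. It is weaker than the asymptotic formula of \cite{gui}, because it ignores the typical runs.

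\medskip\noindent
{\bf Further work.} Proposition~\ref{prop:adaptive} requires a lower bound on exploration. It does not settle Conjecture~1 of \cite{act} for Evolution Strategies whose step-size may tend to zero, or whose recommendation is not their best observation.

\end{document}
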